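\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\operatorname{\mathbb{P}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}

\title{PhaseLift Is Exact When the Measurement Vectors\\
Embed $\ell_2^n$ Almost Isometrically into $\ell_1^m$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Cand\`es and Li proved that, outside an event of exponentially small
  probability, PhaseLift recovers every vector in $\R^n$ or $\CC^n$
  from $O(n)$ random quadratic equations. We give a short elementary
  proof. It rests on a deterministic fact: PhaseLift is exact for all
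  signals whenever $x \mapsto (a_i^* x)_{i \le m}$ embeds $\ell_2^n$
  into $\ell_1^m$ with distortion below an absolute constant
  $\kappa > 1$. This fact follows from Pythagoras' theorem and Jensen's
  inequality, and random vectors satisfy its hypothesis by one scalar
  Chernoff bound and one net. A few more lines give stability under
  noise.
\end{abstract}

\section{Introduction}

Let $\K$ be $\R$ or $\CC$. Phase retrieval asks for a vector
$x_0 \in \K^n$, up to a scalar of modulus one, given vectors
$a_1, \ldots, a_m \in \K^n$ and the numbers
\begin{equation}
  \label{eq:quadratic}
  b_i = |a_i^* x_0|^2, \qquad i = 1, \ldots, m.
\end{equation}
The data are linear in $x_0 x_0^*$: we have $b = \cA(x_0 x_0^*)$, where
$\cA(X) = (a_i^* X a_i)_{i \le m}$. PhaseLift \cite{CESV,CSV} searches
for this matrix with the semidefinite program
\begin{equation}
  \label{eq:PL}
  \text{minimize } \tr(X) \quad \text{subject to} \quad
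  X \succeq 0, \quad \cA(X) = b.
\end{equation}
Cand\`es, Strohmer and Voroninski \cite{CSV} showed that $O(n \log n)$
random equations suffice for a fixed signal, and Demanet and Hand
\cite{DH} showed that the constraints alone then determine the
solution. Cand\`es and Li removed the logarithm and treated all signals
at once. Theirs is the theorem we reprove.

\begin{theorem}[{\cite[Theorem 1.2]{CL}}]
  \label{thm:main}
  There are absolute constants $c_0, \gamma > 0$ with the following
  property in each model below. If $m \ge c_0 n$, then with probability
  at least $1 - 2e^{-\gamma m}$, for every $x_0 \in \K^n$ the matrix
  $x_0 x_0^*$ is the only feasible point of \eqref{eq:PL}, and hence its
  only solution.
\end{theorem}

The $a_i$ are independent, and over either field their common law is
one of the following.
\begin{itemize}
\item \emph{Gaussian models.} The standard Gaussian law on $\K^n$, which
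  is $\mathcal{N}(0, I)$ over $\R$ and
  $\mathcal{N}(0, I/2) + i\,\mathcal{N}(0, I/2)$ over $\CC$.
\item \emph{Spherical models.} The uniform law on
  $\{a \in \K^n : \|a\|_2 = \sqrt{n}\}$.
\end{itemize}

The proofs we know all make probabilistic estimates for the lifted map
$\cA$. The original one combines two isometry estimates from \cite{CSV}
with a truncated dual certificate, which is built at each point of a net
and then perturbed. Chen, Chi and Goldsmith \cite{CCG} use a restricted
isometry property on low-rank matrices. The arguments in
\cite{Tropp,KRT,KKRT,KS} use Mendelson's small-ball method. They need a
lower bound for empirical processes (which rests on symmetrization,
contraction and bounded differences), an anticoncentration estimate for
quadratic forms, and a bound on the norm of $\sum_i \pm a_i a_i^*$. Sun
and Xu \cite{SX} recently obtained explicit stability constants from a
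deviation inequality for $\|\cA(H)\|_1$, uniform over sets of matrices
$H$. Several of these works also cover higher rank or other
distributions, which we do not attempt. Our question is a different one:
\begin{quote}
  \emph{Does Theorem \ref{thm:main} follow from a classical property of
  the linear measurements $a_i^* x$, with no probabilistic estimate in
  the lifted space?}
\end{quote}
It does. Put
\begin{equation}
  \label{eq:N}
  N(x) = \frac1m \sum_{i=1}^m |a_i^* x|, \qquad
  \alpha = \min_{\|x\|_2 = 1} N(x), \qquad
  \beta = \max_{\|x\|_2 = 1} N(x),
\end{equation}
so that $\beta/\alpha$ is the distortion of $x \mapsto (a_i^* x)_{i \le m}$
as a map from $\ell_2^n$ to $\ell_1^m$. With $g$ a standard Gaussian
scalar in $\K$, put
\begin{equation}
  \label{eq:kappa}
  \mu = \E |g|, \qquad
  \kappa = \frac1\mu \, \E \sqrt{\frac{\mu^2 + |g|^2}{2}}
  \; > \; \frac1\mu \, \E \frac{\mu + |g|}{2} = 1 .
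\end{equation}
The inequality compares a quadratic mean with an arithmetic mean, and it
is strict because $|g|$ is not constant.\footnote{Numerically,
$\kappa \approx 1.06$ over $\R$ and $\kappa \approx 1.03$ over $\CC$. We
use only $\kappa > 1$, and make no attempt to obtain good values of $c_0$
and $\gamma$.}

\begin{theorem}
  \label{thm:det}
  Let $a_1, \ldots, a_m \in \K^n$ be any vectors with
  $\beta < \kappa \alpha$. Then for every $x_0 \in \K^n$ the matrix
  $x_0 x_0^*$ is the only feasible point of \eqref{eq:PL}.
\end{theorem}

The hypothesis does not mention $x_0$, so uniformity over signals needs
no separate argument. Theorem \ref{thm:main} follows because random
vectors have distortion close to $1$ when $m/n$ is large. This is
Dvoretzky's theorem for $\ell_1^m$, in the form due to Figiel,
Lindenstrauss and Milman \cite{FLM}. We include its short proof, for the
four models together.

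Theorem \ref{thm:det} and its proof appear to be new, but they draw on
earlier ideas. That the error $X - x_0 x_0^*$ has at most one negative
eigenvalue was used by Krahmer and St\"oger \cite[Lemma 2]{KS}, and also
in \cite{SX}. Writing a Euclidean norm as the mean modulus of a Gaussian
variable is an old device; see Marcinkiewicz and Zygmund \cite{MZ}. The
nearest precedent for the statement is due to Freeman, Oikhberg, Pineau
and Taylor \cite[Proposition 4.1]{FOPT}, whose result implies that
isometrically Euclidean subspaces of real $L_1$ do stable phase
retrieval. They also reduce stability to orthogonal pairs
\cite[Theorem 3.9]{FOPT}. Those results distinguish a signal from other
vectors, whereas PhaseLift must distinguish it from positive semidefinite
matrices of every rank.

For noisy data $b = \cA(x_0 x_0^*) + w$, the estimator of \cite{CL} is
\begin{equation}
  \label{eq:PLn}
  \text{minimize } \|\cA(X) - b\|_1 \quad \text{subject to} \quad
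  X \succeq 0 .
\end{equation}
Our argument also gives the stability theorem of that paper. Below,
$\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms.

\begin{theorem}[{cf.~\cite[Theorem 1.3]{CL}}]
  \label{thm:stability}
  In the setting of Theorem \ref{thm:main}, with probability at least
  $1 - 2e^{-\gamma m}$, for all $x_0 \in \K^n$ and $w \in \R^m$ every
  solution $\hat X$ of \eqref{eq:PLn} satisfies
  \begin{equation}
    \label{eq:stab1}
    \|\hat X - x_0 x_0^*\|_F \le \|\hat X - x_0 x_0^*\|_*
    \le C_0 \frac{\|w\|_1}{m},
  \end{equation}
  where $C_0$ is an absolute constant. Let $\hat x = \sqrt{\lambda}\, e$,
  where $\lambda$ is the largest eigenvalue of $\hat X$ and $e$ is a
  corresponding unit eigenvector. Then
  \begin{equation}
    \label{eq:stab2}
    \min_{|\omega| = 1} \|\hat x - \omega x_0\|_2 \le
    C_0 \min \biggl( \sqrt{\frac{\|w\|_1}{m}}, \;
    \frac{\|w\|_1}{m \|x_0\|_2} \biggr),
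  \end{equation}
  with the second entry omitted when $x_0 = 0$.
\end{theorem}

For the spherical models, the corresponding failure probability in
\cite{CL} is exponentially small in $n$ rather than $m$. The first entry
of the minimum in \eqref{eq:stab2} also differs from the one printed
there, for a reason given in Section \ref{sec:stability}.

\section{Proofs}

Everything below applies to both fields. Gaussian vectors are centered,
and over $\CC$ they are circularly symmetric. Thus a Gaussian vector $z$
with covariance $X$ lies in the range of $X$, and $a^* z$ has the law of
$\sqrt{a^* X a}\; g$ for each fixed $a$.

\subsection{Gaussian averaging}

In this subsection the $a_i$ are fixed, and expectations are over
auxiliary Gaussian variables. For $X \succeq 0$ define
\[
  F(X) = \frac1m \sum_{i=1}^m \sqrt{a_i^* X a_i},
\]
which depends on $X$ only through $\cA(X)$. If $z$ is Gaussian with
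covariance $X$, then $\E N(z) = \mu F(X)$, and therefore
\begin{equation}
  \label{eq:avg}
  \alpha \E \|z\|_2 \le \mu F(X) \le \beta \E \|z\|_2 .
\end{equation}
If PhaseLift had a second feasible point, $F$ would be constant on the
segment joining the positive and negative parts of the error. The next
lemma shows that small distortion makes $F$ gain a definite factor at the
midpoint.

\begin{lemma}
  \label{lem:mid}
  Assume $\beta > 0$. Let $P \succeq 0$ and $v \in \K^n$ satisfy $Pv = 0$,
  and put $M = (P + vv^*)/2$. Then
  \[
    F(M) \ge \frac{\kappa \alpha}{\beta} \min\{F(P), F(vv^*)\}.
  \]
\end{lemma}

\begin{proof}
  Write the minimum as $\beta s$. Let $u$ be Gaussian with covariance $P$
  and independent of $g$. The upper bound in \eqref{eq:avg}, applied to
  $u$ and to $gv$, gives $\E \|u\|_2 \ge \mu s$ and $\|v\|_2 \ge s$. The
  Gaussian vector $(u + gv)/\sqrt2$ has covariance $M$, and $u \perp v$
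  because $Pv = 0$. The lower bound in \eqref{eq:avg} now gives
  \[
    \mu F(M)
    \ge \alpha \E \sqrt{\frac{\|u\|_2^2 + |g|^2 \|v\|_2^2}{2}}
    \ge \alpha \E \sqrt{\frac{(\E \|u\|_2)^2 + |g|^2 \|v\|_2^2}{2}}
    \ge \alpha s \E \sqrt{\frac{\mu^2 + |g|^2}{2}}
    = \mu \kappa \alpha s .
  \]
  The second step is Jensen's inequality, conditionally on $g$, for the
  convex function $t \mapsto \sqrt{t^2 + c}$ with $c \ge 0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
  The hypothesis forces $\beta \ge \alpha > 0$. Let $X \succeq 0$ and
  $H = X - x_0 x_0^*$. The quadratic form of $H$ is nonnegative on
  $x_0^\perp$, so $H$ has at most one negative eigenvalue, counted with
  multiplicity. By the spectral theorem,
  \begin{equation}
    \label{eq:split}
    H = P - vv^*, \qquad P \succeq 0, \qquad Pv = 0,
  \end{equation}
  where $v$ may be zero. If $X$ is feasible, then $\cA(P) = \cA(vv^*)$,
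  so $F$ takes the same value at $P$, at $vv^*$ and at their midpoint
  $M$. Since $\kappa\alpha/\beta > 1$, Lemma \ref{lem:mid} shows that
  this value is $0$. The lower bound in \eqref{eq:avg} then gives
  $P = vv^* = 0$, that is, $X = x_0 x_0^*$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

It remains to bound the distortion of random vectors, which we do by the
standard argument.

\begin{lemma}
  \label{lem:embed}
  Let $0 < \epsilon < 1/4$. In each of the four models, with probability
  at least $1 - 2(3/\epsilon)^{2n} e^{-\epsilon^2 m/8}$, we have
  $\alpha \ge (1 - 4\epsilon)\beta$ and $\beta \ge 1/2$.
\end{lemma}

\begin{proof}
  Fix a unit vector $x$ and put $Z = |a_1^* x|$. By rotation invariance,
  $\nu = \E Z$ does not depend on $x$. The variable $|g|$ has the law of
  $\rho Z$, where $\rho \ge 0$ is independent of $Z$ and $\E \rho^2 = 1$.
  Indeed, take $\rho = 1$ in the Gaussian models, and let
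  $\sqrt{n}\,\rho$ be the length of a standard Gaussian vector in the
  spherical models. Since $\E \rho \le 1 \le \E \rho^{2k}$ for integers
  $k \ge 1$,
  \[
    \nu \ge \mu > \frac{1}{\sqrt2}, \qquad
    \E Z^{2k} \le \E |g|^{2k} \le \frac{(2k)!}{2^k k!} .
  \]
  Here $\mu^2$ is $2/\pi$ over $\R$ and $\pi/4$ over $\CC$, and
  $\E|g|^{2k}$ is $(2k-1)!!$ over $\R$ and $k!$ over $\CC$. Summing the
  power series gives $\E \cosh(tZ) \le e^{t^2/2}$ for real $t$. By
  Jensen's inequality and the arithmetic--geometric mean inequality,
  \[
    \E e^{t(Z - \nu)} \le \E e^{tZ} \, \E e^{-tZ}
    \le (\E \cosh tZ)^2 \le e^{t^2}.
  \]
  As $N(x)$ is an average of $m$ independent copies of $Z$, Chernoff's
  bound with $t = \pm\epsilon\nu/2$ yields
  \[
    \Prob\bigl(|N(x) - \nu| > \epsilon\nu\bigr)
    \le 2e^{-\epsilon^2 \nu^2 m/4} \le 2e^{-\epsilon^2 m/8}.
  \]

  A maximal $\epsilon$-separated subset of the unit sphere of $\K^n$ is
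  an $\epsilon$-net, and by comparing volumes it has at most
  $(3/\epsilon)^{2n}$ points. With the stated probability, then,
  $|N - \nu| \le \epsilon\nu$ on this net. In that case
  $\beta \ge (1 - \epsilon)\nu \ge 1/2$, and since $N$ is
  $\beta$-Lipschitz,
  \[
    \beta \le (1 + \epsilon)\nu + \epsilon\beta, \qquad
    \alpha \ge (1 - \epsilon)\nu - \epsilon\beta .
  \]
  The first inequality gives $\nu \ge (1 - 2\epsilon)\beta$, and the
  second then gives $\alpha \ge (1 - 4\epsilon)\beta$.
\end{proof}

Now choose
\[
  \epsilon = \frac{\kappa - 1}{8\kappa}, \qquad
  \gamma = \frac{\epsilon^2}{16}, \qquad
  c_0 = \frac{2}{\gamma} \log \frac{3}{\epsilon}.
\]
These numbers depend only on the field. If $m \ge c_0 n$, then
$(3/\epsilon)^{2n} \le e^{\gamma m}$. So by Lemma \ref{lem:embed}, with
probability at least $1 - 2e^{-\gamma m}$,
\begin{equation}
  \label{eq:gap}
  \kappa\alpha - \beta \ge \frac{\kappa - 1}{2}\,\beta
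  \ge \frac{\kappa - 1}{4} > 0 .
\end{equation}
Theorem \ref{thm:det} applies on this event, which proves Theorem
\ref{thm:main}. \qed

\subsection{Stability}
\label{sec:stability}

We first explain the form of \eqref{eq:stab2}. Inequality (1.8) of
\cite{CL} has $\|x_0\|_2$ in place of $\sqrt{\|w\|_1/m}$. The two bounds
coincide when $\|w\|_1/m \le \|x_0\|_2^2$. For larger noise the printed
bound can fail: if $w = \cA(yy^* - x_0 x_0^*)$ for a fixed $y \ne 0$, then
$\hat X = yy^*$ however small $x_0$ is. The need for a correction was
noted by Iwen, Krahmer and Viswanathan; see
\cite[Theorem 2 and footnote 2]{IVW}.

\begin{proof}[Proof of Theorem \ref{thm:stability}]
  Work on the event \eqref{eq:gap}. Decompose $H = \hat X - x_0 x_0^*$ as
  in \eqref{eq:split} and put $M = (P + vv^*)/2$, so that
  $\|H\|_* = 2 \tr(M)$. The matrices $P$ and $vv^*$ are $M \pm H/2$. By
  the inequality $|\sqrt p - \sqrt q| \le \sqrt{|p - q|}$ and
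  Cauchy--Schwarz, both $F(P)$ and $F(vv^*)$ are at least $F(M) - \eta$,
  where
  \[
    \eta = \sqrt{\frac{\|\cA(H)\|_1}{2m}} .
  \]
  Lemma \ref{lem:mid} therefore gives
  $\beta F(M) \ge \kappa\alpha\,(F(M) - \eta)$, that is,
  \[
    F(M) \le \frac{\kappa\alpha}{\kappa\alpha - \beta}\,\eta .
  \]
  For a lower bound, let $z$ be Gaussian with covariance $M$. Its
  coordinates in an orthonormal eigenbasis of $M$ satisfy
  $\E|z_j| = \mu\sqrt{\lambda_j(M)}$. Jensen's inequality gives
  $\E\|z\|_2 \ge \|(\E|z_j|)_j\|_2 = \mu\sqrt{\tr(M)}$, so
  $F(M) \ge \alpha\sqrt{\tr(M)}$ by \eqref{eq:avg}. Comparing the two
  bounds,
  \[
    \|H\|_* \le \Bigl(\frac{\kappa}{\kappa\alpha - \beta}\Bigr)^2
    \frac{\|\cA(H)\|_1}{m}.
  \]
  Since $\hat X$ does at least as well as $x_0 x_0^*$ in \eqref{eq:PLn},
  we have $\|\cA(H) - w\|_1 \le \|w\|_1$, and so
  $\|\cA(H)\|_1 \le 2\|w\|_1$. Together with \eqref{eq:gap}, this proves
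  \eqref{eq:stab1}.

  For \eqref{eq:stab2}, note that $\hat x \hat x^*$ is nearest to
  $\hat X$ in Frobenius norm among matrices of rank at most one. Hence
  $\|\hat x \hat x^* - x_0 x_0^*\|_F \le 2\|H\|_F$. Choose
  $y = \omega x_0$ with $|\omega| = 1$ and $r = \hat x^* y \ge 0$. Then
  \begin{align*}
    \|\hat x \hat x^* - yy^*\|_F^2
    &= \|\hat x\|_2^4 + \|y\|_2^4 - 2r^2 \\
    &\ge \tfrac12 \bigl(\|\hat x\|_2^2 + \|y\|_2^2\bigr)^2 - 2r^2
    = \tfrac12 \|\hat x - y\|_2^2 \, \|\hat x + y\|_2^2 .
  \end{align*}
  Put $d = \|\hat x - y\|_2$. As $r \ge 0$, we have
  $\|\hat x + y\|_2 \ge \max(d, \|x_0\|_2)$, and therefore
  \[
    d \, \max(d, \|x_0\|_2) \le 2\sqrt2\, \|H\|_F .
  \]
  With \eqref{eq:stab1}, this gives \eqref{eq:stab2} after enlarging
  $C_0$.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{CESV}
E.~J. Cand\`es, Y.~C. Eldar, T.~Strohmer and V.~Voroninski.
Phase retrieval via matrix completion.
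\emph{SIAM J. Imaging Sci.}, 6(1):199--225, 2013.

\bibitem{CL}
E.~J. Cand\`es and X.~Li.
Solving quadratic equations via PhaseLift when there are about as many
equations as unknowns.
\emph{Found. Comput. Math.}, 14(5):1017--1026, 2014. arXiv:1208.6247.

\bibitem{CSV}
E.~J. Cand\`es, T.~Strohmer and V.~Voroninski.
PhaseLift: exact and stable signal recovery from magnitude measurements
via convex programming.
\emph{Comm. Pure Appl. Math.}, 66(8):1241--1274, 2013.

\bibitem{CCG}
Y.~Chen, Y.~Chi and A.~J. Goldsmith.
Exact and stable covariance estimation from quadratic sampling via convex
programming.
\emph{IEEE Trans. Inform. Theory}, 61(7):4034--4059, 2015.

\bibitem{DH}
L.~Demanet and P.~Hand.
Stable optimizationless recovery from phaseless linear measurements.
arXiv:1208.1803, 2012.

\bibitem{FLM}
T.~Figiel, J.~Lindenstrauss and V.~D. Milman.
The dimension of almost spherical sections of convex bodies.
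\emph{Acta Math.}, 139:53--94, 1977.

\bibitem{FOPT}
D.~Freeman, T.~Oikhberg, B.~Pineau and M.~A. Taylor.
Stable phase retrieval in function spaces.
arXiv:2210.05114, 2022.

\bibitem{IVW}
M.~Iwen, A.~Viswanathan and Y.~Wang.
Robust sparse phase retrieval made easy.
arXiv:1410.5295, 2014.

\bibitem{KKRT}
M.~Kabanava, R.~Kueng, H.~Rauhut and U.~Terstiege.
Stable low-rank matrix recovery via null space properties.
arXiv:1507.07184, 2015.

\bibitem{KS}
F.~Krahmer and D.~St\"oger.
Complex phase retrieval from subgaussian measurements.
arXiv:1906.08385, 2019.

\bibitem{KRT}
R.~Kueng, H.~Rauhut and U.~Terstiege.
Low rank matrix recovery from rank one measurements.
arXiv:1410.6913, 2014.

\bibitem{MZ}
J.~Marcinkiewicz and A.~Zygmund.
Quelques in\'egalit\'es pour les op\'erations lin\'eaires.
\emph{Fund. Math.}, 32:115--121, 1939.

\bibitem{SX}
M.~Sun and Z.~Xu.
Optimal condition numbers in low-rank positive semidefinite matrix
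sensing.
arXiv:2608.22418, 2026.

\bibitem{Tropp}
J.~A. Tropp.
Convex recovery of a structured signal from independent random linear
measurements.
arXiv:1405.1102, 2014.

\end{thebibliography}

\end{document}
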